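\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\items}{\mathcal{M}}
\newcommand{\APS}{\mathrm{APS}}
\newcommand{\MMS}{\mathrm{MMS}}

\title{On fair allocation to submodular agents: short proofs via item prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the allocation of indivisible goods to agents with monotone submodular valuations. Ben Uziahu and Feige [2023] proved two theorems about bidding in proportion to marginal values. In the bidding game of Babaioff, Ezra and Feige, this secures a $\frac{1}{3-2b}$ fraction of the anyprice share (APS) for an agent of entitlement $b$. In an altruistic version of the game with $n$ agents of equal entitlements, it secures a $\frac{10}{27}+\Omega(\frac1n)$ fraction of the maximin share (MMS).

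We give short proofs of both theorems. The first no longer needs a reduction to remove large items. In the second, one explicit weight function replaces an induction on the number of agents, a classification of agents into types, and a system of inequalities, and the guarantee becomes $\frac{10n}{27n-10}$ of the APS. Used as a bidding rule, the same function yields $\frac{10}{27}$-APS allocations for submodular agents with arbitrary entitlements.
\end{abstract}

\section{Introduction}

A set $\items$ of $m$ indivisible goods is to be divided among $n$ agents. Agent $i$ has an entitlement $b_i>0$, where $\sum_i b_i=1$, and a valuation $v_i\colon 2^{\items}\to\mathbb{R}_{\ge0}$. All valuations in this paper are monotone and give the empty set value~$0$. For general submodular valuations, the best share-based guarantees that we know of come from the two main theorems of Ben Uziahu and Feige~\cite{BF23}. Our purpose is to prove these theorems more simply, for the same games and the same strategies.

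\subsection{Fairness notions and bidding games}

We compare the value that an agent receives with her \emph{anyprice share} (APS) or, when entitlements are equal, with her \emph{maximin share} (MMS). Both are defined in Section~\ref{sec:definitions}, and the MMS never exceeds the APS. An allocation is $\rho$-APS if each agent receives at least $\rho$ times her APS, and likewise for $\rho$-MMS.

In the \emph{bidding game}~\cite{BEF21}, agent $i$ starts with a budget of $b_i$ in artificial money, and is \emph{active} as long as some of it remains. In each round, every active agent bids a nonnegative amount that she can afford. A highest bidder pays her bid and takes one unsold item of her choice. The game ends when it runs out of items or of active agents. In the \emph{$\rho$-altruistic} game~\cite{BF23}, an agent becomes inactive as soon as she has spent a $\rho$ fraction of her initial budget. (It will not matter whether this means ``at least'' or ``more than''.) A strategy \emph{guarantees} a value if it obtains that value however the opponents play and however ties are broken.

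Fix an agent $p$, with valuation $v$ and entitlement $b$. In a given round, let $\mu$ be the largest marginal value that an unsold item adds to her current bundle. Every strategy that we consider is \emph{greedy}: upon winning, $p$ takes an item of marginal value $\mu$. The strategies differ in their bids, which depend on $\mu$ and on a parameter $t>0$ that stands for her share. Whenever a prescribed bid exceeds her remaining budget, she bids that budget instead.

\subsection{Our main results}

Our main contribution is a short proof of each of the next two theorems. The theorems of~\cite{BF23} are the cases $t=\APS_p$ of the first and $t=\MMS_p$ of the second. (If the share is $0$, there is nothing to prove.)

\begin{theorem}\label{thm:aps}
In the bidding game, let $p$ have a submodular valuation and entitlement $b$. Let $0<t\le\APS_p$ and $\rho=\frac{1}{3-2b}$. Then the strategy $proportional(\rho)$, which bids $\frac{b}{2\rho t}\cdot\mu$, guarantees $p$ a value of at least $\rho t$.
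\end{theorem}

\begin{theorem}\label{thm:mms}
Consider the $\rho$-altruistic game with $n$ agents of equal entitlements $b=\frac1n$, where
\[
0<\rho\le\frac{10n}{27n-10}=\frac{10}{27}+\Omega\Big(\frac1n\Big).
\]
Let $p$ have a submodular valuation, and let $0<t\le\APS_p$. Then the proportional strategy, which bids $\frac bt\cdot\mu$, guarantees $p$ a value of at least $\rho t$.
\end{theorem}

Both proofs turn a run of the game into item prices, and examine a bundle that $p$ can afford at these prices. For Theorem~\ref{thm:mms} the prices are given by a weight function $w$, defined in~\eqref{eq:w}. The complete proofs are in Sections~\ref{sec:prelim}--\ref{sec:mms}.

The rest of the paper records some by-products. An agent may use $w$ to set her bids, and then neither equal entitlements nor altruism is needed.

\begin{theorem}\label{thm:weighted}
In the bidding game, let $p$ have a submodular valuation and entitlement $b$. Let $0<t\le\APS_p$ and $\rho=\frac{10}{27-10b}$. Then the greedy strategy that bids $b\cdot w\big(\frac{\mu}{\rho t}\big)$ guarantees $p$ a value of at least $\rho t$.
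\end{theorem}

\begin{corollary}\label{cor:poly}
Every instance with submodular valuations and arbitrary entitlements has a $\frac{10}{27}$-APS allocation. If the entitlements are rational and the valuations are integer valued and given by value queries, such an allocation can be found in polynomial time.
\end{corollary}

Finally, the constant in Theorem~\ref{thm:mms} is exact for the strategy considered there.

\begin{proposition}\label{prop:tight}
For every constant $\frac{10}{27}<\rho\le1$, there are an instance with equal entitlements and a run of the $\rho$-altruistic game, with adversarial tie breaking, in which a submodular agent $p$ uses the proportional strategy with $t=\MMS_p$ and receives less than $\rho\cdot\MMS_p$.
\end{proposition}

\subsection{Basic definitions}\label{sec:definitions}

Write $v(e\mid S)=v(S\cup\{e\})-v(S)$. The valuation $v$ is \emph{submodular} if $v(e\mid S)\ge v(e\mid T)$ whenever $S\subseteq T$ and $e\notin T$. For prices $\pi\colon\items\to\mathbb{R}_{\ge0}$, write $\pi(S)=\sum_{e\in S}\pi(e)$.

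\begin{definition}[\cite{BEF21,Budish11}]\label{def:shares}
The anyprice share of $p$ and, when $b=\frac1n$, her maximin share are
\[
\APS_p=\min_{\pi\ge0}\ \max\{v(B) : \pi(B)\le b\cdot\pi(\items)\},
\qquad
\MMS_p=\max_{(B_1,\dots,B_n)}\ \min_j v(B_j),
\]
where $(B_1,\dots,B_n)$ ranges over the partitions of $\items$ into $n$ bundles.
\end{definition}

The customary normalization $\pi(\items)=1$ does not change the minimum. At any prices, the cheapest of $n$ disjoint bundles costs at most $\frac1n\pi(\items)$, and so $\MMS_p\le\APS_p$.

\subsection{Related work}

For submodular valuations and equal entitlements, Barman and Krishnamurthy~\cite{BK20} obtained roughly $0.21$-MMS allocations, and Ghodsi et al.~\cite{GHSSY18} obtained $\frac13$-MMS allocations. The ratio $\frac{10}{27}$ of~\cite{BF23} is listed as the best known in~\cite{FF26}. For arbitrary entitlements, Chekuri, Kulkarni, Kulkarni and Mehta~\cite{CKKM23} give a greedy $\frac13$-APS algorithm, and we know of no earlier constant above $\frac13$. For identical submodular valuations, Boehmer~\cite{Boehmer26} obtains $\frac25$-MMS by a minimal counterexample argument. The works closest to our proofs are the following.

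\begin{itemize}
\item \emph{The original proofs.} Our proof of Theorem~\ref{thm:aps} keeps the basic accounting of~\cite{BF23}, in which the value lost by $p$ is charged to the payments of her opponents. It dispenses with fractional partitions and with the reduction to an instance without large items.

The original proof of the $\frac{10}{27}$ bound has more steps. Two inductive arguments rewrite runs of the game, to exclude opponents who win one item and to limit the number who win two. The opponents are then split into five classes, and a count of items across the bundles of an MMS partition leads to an infeasible system of inequalities. We use none of these steps. We do keep the observation that an opponent can overshoot her spending limit only with her last item, and that her earlier items bound this overshoot. A negative example in~\cite{BF23} limits the proportional strategy to about $0.3716$; Proposition~\ref{prop:tight} lowers this limit to $\frac{10}{27}$.

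\item \emph{Pricing an allocation.} For XOS valuations, Feige and Rashkovits~\cite{FR26} price the items of an unsatisfied agent at zero and every other bundle at no more than its owner's entitlement, and then invoke the price definition of the APS. They too need no preliminary removal of large items. Lemma~\ref{lem:price} uses the definition in the same way. Their prices maximize a potential function, whereas ours are read off a run of the game.

\item \emph{Bin packing.} Replacing sizes by weights is the classical method behind the $\frac{17}{10}$ bound for First Fit~\cite{GGU72,JDUGG74}. We borrow the method, with a different weight function. The geometrically growing perturbations in Section~\ref{sec:negative} are modeled on the lower bounds for First Fit.
\end{itemize}

\section{Proofs of our results}

\subsection{Preliminaries}\label{sec:prelim}

In~\cite{BF23} the agent may first replace $v$ by $\min\{v,t\}$. This valuation is submodular, is at most $v$, and has APS at least $t$ if $v$ does. Our theorems, applied to it, therefore cover the truncated strategies as well.

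Fix a run of either game in which $p$ is greedy and $v$ is submodular. Let $C$ be the set of items that she wins, and $O$ the set of items that her opponents win. The \emph{size} $x_e$ of an item $e\in C\cup O$ is the value of $\mu$ in the round in which $e$ is sold. We use two facts throughout.
\begin{itemize}
\item Items are sold in nonincreasing order of size. This follows from submodularity, since the bundle of $p$ only grows and the set of unsold items only shrinks.
\item $v(C)=\sum_{e\in C}x_e$, since $p$ is greedy.
\end{itemize}

\begin{lemma}\label{lem:price}
Suppose that $p$ is still active when the game ends. For every function $h\colon\mathbb{R}_{\ge0}\to\mathbb{R}_{\ge0}$ there is a set $S\subseteq O$ such that
\[
\sum_{e\in S}h(x_e)\le b\sum_{e\in O}h(x_e)
\qquad\text{and}\qquad
\APS_p\le v(C)+\sum_{e\in S}x_e .
\]
\end{lemma}

\begin{proof}
As $p$ is active, all items were sold. Price each $e\in O$ at $h(x_e)$ and each $e\in C$ at $0$. By Definition~\ref{def:shares}, some bundle $B$ with $v(B)\ge\APS_p$ costs at most $b\sum_{e\in O}h(x_e)$. Take $S=B\cap O$. When $e\in S$ was sold, its marginal value to $p$ was at most $x_e$, and she held a subset of $C$. By monotonicity and submodularity,
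\[
v(B)\le v(C)+\sum_{e\in S}v(e\mid C)\le v(C)+\sum_{e\in S}x_e. \qedhere
\]
\end{proof}

\subsection{APS guarantees in the bidding game}\label{sec:aps}

Large items need no special care if their price is capped at the budget of $p$.\footnote{The strategy $proportional(\rho)$ is also described in~\cite{BF23} in two phases. If $p$ loses the $s$ rounds in which an item of value above $2\rho t$ is available, she restarts with entitlement $b/\gamma$, where $\gamma\le1-sb$ is the total money left, and multiplies her bids by $\gamma$. The bids are the same as ours: $\gamma$ cancels, and her APS is still $t$. (It is at most $t$ by truncation. Pricing each sold item just above $b$ in Definition~\ref{def:shares} shows that it is at least $t$.)}

\begin{proof}[Proof of Theorem~\ref{thm:aps}]
Scale $v$ so that $\rho t=1$. Then $t=3-2b$, and the prescribed bid is $b\mu/2$. Suppose that $v(C)<1$. Then $p$ spends less than $b/2$, and stays active.

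Let $h(x)=\min\{x/2,1\}$. In every round $p$ bids exactly $b\cdot h(\mu)$. Indeed, until her first win she has her whole budget $b$. After it, $\mu\le v(C)<1$ and she has more than $b/2$ left. Each $e\in O$ therefore costs its buyer at least $b\cdot h(x_e)$, and so $b\sum_{e\in O}h(x_e)\le1-b$.

The set $S$ of Lemma~\ref{lem:price} has $\sum_{e\in S}h(x_e)\le1-b<1$. Hence $h(x_e)=x_e/2$ for all $e\in S$, and
\[
t\le v(C)+\sum_{e\in S}x_e<1+2(1-b)=t,
\]
a contradiction.
\end{proof}

\subsection{MMS guarantees in the altruistic game}\label{sec:mms}

We first explain the choice of prices. In suitable units, the sizes of the items of any one opponent will sum to at most $1$ once her last item is left out. We want her bundle to cost at most $1$. If she wins one item we may charge $1$ for it, and if she wins two we may charge $\frac12$ for each. If she wins more, we may divide every size by $1$ plus the size of her last item. That last size is at most $\min\{x,1-x\}$ for each size $x$ in her bundle. This suggests defining the \emph{weight} of a number $x\ge0$ as
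\begin{equation}\label{eq:w}
w(x)=\min\Big\{\frac12,\ \frac{x}{1+\min\{x,1-x\}}\Big\}\quad\text{for }x\le1,
\qquad
w(x)=1\quad\text{for }x>1.
\end{equation}
Thus $w(x)$ equals $\frac{x}{1+x}$ on $[0,\frac12]$, equals $\frac{x}{2-x}$ on $[\frac12,\frac23]$, and equals $\frac12$ on $[\frac23,1]$. It is nondecreasing, and $w(x)\le x$.

\begin{lemma}\label{lem:light}
If $x_1\ge\dots\ge x_k\ge0$ and $x_1+\dots+x_{k-1}\le1$, then $\sum_{j=1}^k w(x_j)\le1$.
\end{lemma}

\begin{proof}
This is clear for $k\le1$, and for $k=2$ both weights are at most $\frac12$. For $k\ge3$, every $j$ satisfies $x_k\le x_j$ and $x_j+x_k\le x_1+x_2\le1$. Hence $w(x_j)\le\frac{x_j}{1+x_k}$, while $\sum_j x_j\le1+x_k$.
\end{proof}

\begin{lemma}\label{lem:excess}
If finitely many nonnegative numbers have total weight $W<1$, then their sum is at most $W+\frac7{10}$.
\end{lemma}

\begin{proof}
Call $x-w(x)$ the \emph{excess} of $x$. We must bound the total excess by $\frac7{10}$. Since $W<1$, no number exceeds $1$. A number $x$ of weight below $\frac12$ has excess $w(x)\cdot\min\{x,1-x\}\le\frac12w(x)$, so we are done unless some number has weight $\frac12$. Remove that number, whose excess is at most $\frac12$. The remaining numbers have total weight below $\frac12$, and we show that their total excess is at most $\frac15$.

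Suppose first that they are all at most $\frac12$. Then each has a weight $y\le\frac13$, and excess $g(y)=\frac{y^2}{1-y}$. As $g$ is convex, $\sum_j g(y_j)$ is maximized over the polytope $\{0\le y_j\le\frac13,\ \sum_j y_j\le\frac12\}$ at a vertex. The nonzero coordinates of a vertex are at most one $\frac13$ and at most one $\frac16$. The total excess is thus at most $g(\frac13)+g(\frac16)=\frac16+\frac1{30}=\frac15$.

Otherwise one of them exceeds $\frac12$. It has a weight $y\in(\frac13,\frac12)$, and equals $\frac{2y}{1+y}$. The others have total weight below $\frac12-y<\frac16=w(\frac15)$. So each of them is less than $\frac15$, and its excess is at most a fifth of its weight. The total excess is at most
\[
\frac{2y}{1+y}-y+\frac15\Big(\frac12-y\Big)=\frac15-\frac{(3y-1)(4y-1)}{10(1+y)}\le\frac15. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mms}]
Scale $v$ so that $\rho t=1$, and scale the money so that each initial budget is $t$. Then $t\ge\frac{27}{10}-\frac1n$, the prescribed bid is $\mu$, and the spending limit is $1$. Suppose that $v(C)<1$. Then $p$ spends less than $1$, and stays active.

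Consider an opponent. As $n\ge2$ in this case, we have $t>2$, so $p$ always has more than $1$ left. The opponent was active when she won her last item, so she paid at most $1$ in total for her earlier items. In the rounds of these earlier items $p$ bid at most $1$, so her bid was not limited by her budget, and equaled the size of the item sold. The sizes of these items therefore sum to at most $1$. By Lemma~\ref{lem:light}, the sizes of all the items of this opponent have total weight at most $1$.

Summing over the opponents gives $\sum_{e\in O}w(x_e)\le n-1$. Lemma~\ref{lem:price} with $h=w$ gives a set $S$ with $\sum_{e\in S}w(x_e)\le1-\frac1n$. By Lemma~\ref{lem:excess},
\[
t\le v(C)+\sum_{e\in S}x_e<1+\Big(1-\frac1n\Big)+\frac7{10}\le t,
\]
a contradiction.
\end{proof}

\subsection{The ratio 10/27 for arbitrary entitlements}

So far Lemma~\ref{lem:light} was applied to the opponents. Applied to $p$ herself, it shows that she can afford to bid weights.

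\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
Scale $v$ so that $\rho t=1$. Then $t=\frac{27}{10}-b$, and the prescribed bid is $b\cdot w(\mu)$. Suppose that $v(C)<1$. As $w(x)\le x$, agent $p$ spends less than $b$, and stays active.

In any round, the sizes of the items that she holds, followed by $\mu$, satisfy the hypothesis of Lemma~\ref{lem:light}. Her past payments and the prescribed bid thus total at most $b$, so she makes that bid in full. Hence $b\sum_{e\in O}w(x_e)\le1-b$. Lemmas~\ref{lem:price} and~\ref{lem:excess} give $t<1+(1-b)+\frac7{10}=t$, a contradiction.
\end{proof}

\subsection{Polynomial time algorithms}

To avoid computing the APS, we lower guesses for it, as in~\cite{GHSSY18,BF23}. Polynomial time means polynomial in $n$, $m$, and the bit lengths of the numbers $b_i$ and $v_i(\items)$.

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
For existence, let each agent of positive APS play as in Theorem~\ref{thm:weighted} with $t$ equal to her APS. Unsold items are handed out arbitrarily.

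For the algorithm, start with $t_i=v_i(\items)$. Call agent $i$ \emph{idle} if $b_i<\frac1m$ or $t_i<\frac12$. Run the game with idle agents bidding $0$, and every other agent $i$ playing as in Theorem~\ref{thm:weighted} with parameter $t_i$. If a non-idle agent $i$ receives less than $t_i/(\frac{27}{10}-b_i)$, multiply $t_i$ by $1-\frac1{3m}$ and run the game again. Otherwise, output the allocation. Each $t_i$ is lowered $O(m\log(2+v_i(\items)))$ times, so the running time is polynomial.

By Theorem~\ref{thm:weighted}, $t_i$ is lowered only if $t_i>\APS_i$. Hence $t_i\ge(1-\frac1{3m})\APS_i$ throughout. An idle agent has APS $0$: either she can afford no item at uniform prices, or her APS is an integer that is at most $\frac32t_i<1$. Every other agent receives at least
\[
\frac{1-\frac1{3m}}{\frac{27}{10}-\frac1m}\cdot\APS_i\ \ge\ \frac{10}{27}\cdot\APS_i. \qedhere
\]
\end{proof}

\subsection{A negative example}\label{sec:negative}

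The bound in Lemma~\ref{lem:excess} comes from the sizes $1,\frac12,\frac15$. We perturb these sizes so that $n-1$ opponents can buy $n$ such triples. As in the examples of~\cite{BF23}, agent $p$ is left with items that are substitutes for each other.

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
For an integer $k\ge1$, let $u_0=\varepsilon$ and $u_{j+1}=4u_j+2\varepsilon$, with $\varepsilon>0$ chosen so that $u_k=\frac1{30}$. Take $k$ large enough that $t=\frac{27}{10}-\varepsilon$ satisfies $\rho t>1$. The \emph{ordinary} items come in triples, with the following values:
\[
\begin{array}{lll}
42\cdot10^{k-j}\text{ triples} & \big(1,\ \tfrac12+u_j-\varepsilon,\ \tfrac15-u_j\big) & \text{for each }0\le j\le k,\\[4pt]
84\cdot10^{k-j-1}\text{ triples} & \big(1,\ \tfrac12-4u_j-\varepsilon,\ \tfrac15+4u_j\big) & \text{for each }0\le j<k.
\end{array}
\]
Let the number $n$ of agents be the number of triples, and add $n$ \emph{special} items. Let $v(S)$ be the sum of the values of the ordinary items in $S$, plus $1$ if $S$ contains a special item. This valuation is submodular. Every triple sums to $t-1$, so $\MMS_p\ge t$, and averaging the ordinary values gives $\MMS_p\le t$.

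Regroup the ordinary items as follows.
\begin{itemize}
\item The first entries form $\frac n2$ pairs.
\item The second entries form $\frac n3$ groups. For $j<k$, each item of value $\frac12+u_{j+1}-\varepsilon=\frac12+4u_j+\varepsilon$ joins two items of value $\frac12-4u_j-\varepsilon$. The items of value $\frac12$ are grouped in threes.
\item The third entries form $\frac{n-42}6+6$ groups. For $j<k$, each item of value $\frac15+4u_j$ joins five items of value $\frac15-u_j$. The $42$ items of value $\frac15-u_k=\frac16$ are grouped in sevens.
\end{itemize}
There are $n-1$ groups, and we assign one to each opponent. In every group, the values sum to $1$ once a smallest item is left out.

Scale the budgets to $t$, so that $p$ bids at most $\mu$. Let $p$ win the first round and take a special item. The ordinary items are then sold in nonincreasing order of value. For each of them, its assigned opponent bids its value and wins, while the other opponents bid $0$. This is legal, because each opponent spends $1<\rho t$ before her last purchase, and at most $2<t$ in all. Agent $p$ ends with value $1<\rho\cdot\MMS_p$. Truncating $v$ at $t$ changes nothing in this run.
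\end{proof}

\end{document}
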